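\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\dX}{d_{\mathcal{X}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\descr}[1]{\medskip\noindent\textbf{#1}}

\title{Protecting Attributes is Cheaper than Protecting People:\\
Subexponential-Time $\dX$-Private Mechanisms for Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
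\maketitle

\begin{abstract}
Differential privacy allows a curator to answer far more linear queries than there are records. For general queries this takes time exponential in the number $d$ of attributes, and traitor tracing shows that the cost is inherent. We show that it is no longer inherent under approximate $\dX$-privacy, where the budget is assigned to each attribute. We give a mechanism that answers any polynomial number of efficiently computable linear queries to constant accuracy, from $\tilde O(\sqrt d)$ records, in time $2^{\tilde O(\sqrt d)}$. More generally, the time is $\exp(\tilde O(\sqrt{\log N}))$ for every metric generated by a graph with $N$ vertices and polylogarithmic degree. We also prove that the exponent is optimal among mechanisms that access the queries by evaluating them: $2^{\tilde\Omega(\sqrt d)}$ evaluations are necessary. Both relaxations are needed, since $2^{\Omega(d)}$ evaluations are necessary if either the guarantee is pure or the whole record is protected.
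\end{abstract}

\section{Introduction}

A differentially private curator~\cite{dmns} who holds $n$ records can answer about $n^2$ linear queries by adding independent noise. The small database mechanism~\cite{blr} and private multiplicative weights~\cite{hr,hlm} answer many more, but they evaluate the queries on every element of the data universe $\X$. With $d$ binary attributes this takes time at least $2^d$. Under cryptographic assumptions, no efficient mechanism answers substantially more than $n^2$ arbitrary queries~\cite{dnrrv,ullman}.

The notion of $\dX$-privacy~\cite{cabp} gives each pair of possible records its own budget. Kamalaruban, Perrier, Asghar and Kaafar~\cite{kpak} asked for a general way of exploiting this freedom for linear queries, with a separate budget for each attribute as a leading example. They adapted the mechanisms above through a pre-processing step. That step and the adapted mechanisms still range over the whole universe, and the authors reduce the cost only in structured cases. The later per-attribute mechanisms for general workloads of Ghazi, Kumar, Manurangsi and Steinke~\cite{gkms} also range over the universe.

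We ask whether a metric can buy running time as well as accuracy. The answer is yes, and we determine how much. Our contributions are the following.

\begin{itemize}
\item We give an approximately $\dX$-private mechanism for \emph{arbitrary} bounded linear queries that runs in time $2^{\tilde O(\sqrt d)}$ and needs $\tilde O(\sqrt d)$ records (Theorem~\ref{thm:upper}). It applies to every metric generated by a graph of small degree. To our knowledge, no earlier mechanism for arbitrary workloads with $k\gg n^2$ queries ran in time $|\X|^{o(1)}$ under a constant per-attribute budget.
\item We prove an unconditional matching bound: a mechanism that accesses the queries by evaluating them needs $2^{\tilde\Omega(\sqrt d)}$ evaluations (Theorem~\ref{thm:lower}).
\item We record that the usual tracing argument forces $2^{\Omega(d)}$ evaluations under the pure definition used in~\cite{kpak} (Proposition~\ref{prop:pure}). Hence the parameter $\delta$ in our guarantee cannot be removed.
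\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & pure & approximate\\ \hline\hline
budget per record & $2^{\Theta(d)}$ & $2^{\Theta(d)}$\\
budget per attribute & $2^{\Theta(d)}$ & $2^{\tilde\Theta(\sqrt d)}$
\end{tabular}
\caption{Evaluations necessary and sufficient for $k$ arbitrary linear queries on $\{0,1\}^d$. The parameters are, for instance, $\epsilon=1/10$, error $1/100$, $n=d^2$, $k=d^{13}$ and (in the last column) $\delta=d^{-8}$.}
\end{table}

\section{Background and $\dX$-Privacy}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. An unmarked norm is Euclidean, and $\conv$ is the convex hull. The universe $\X$ has $N\ge3$ elements and is the vertex set of a graph $G$ of maximum degree at most $\Delta$, where $\Delta\geq 2$. Graph distance is $\dist$, and $B(u,r)$ is the closed ball, so $|B(u,r)|\le(\Delta+1)^r$. A map $F$ defined on $S\subseteq\X$ is \emph{$\eta$-Lipschitz} if $\|F(u)-F(v)\|\le\eta$ for all adjacent $u,v\in S$.

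\subsection{$\dX$-Privacy}
A dataset is a tuple $x\in\X^n$.

\begin{definition}
A mechanism $\mathcal M$ is \emph{$(\epsilon,\delta)$-private on $G$} if
\[
\Pb[\mathcal M(x,q)\in A]\le e^{\epsilon}\,\Pb[\mathcal M(x',q)\in A]+\delta
\]
for every workload $q$, every event $A$, and all datasets $x,x'$ that differ by moving one record along an edge of $G$.
\end{definition}

For $\delta=0$ this is $\dX$-privacy with $\dX=\epsilon\cdot\dist$. The complete graph gives ordinary differential privacy. The hypercube $\{0,1\}^d$ gives a budget of $\epsilon$ per attribute, and has $N=2^d$ and $\Delta=d$.

\subsection{Linear Queries, Utility and Cost}
A workload of $k$ linear queries is a map $q:\X\to[-1,1]^k$, with answer $q(x)=\frac1n\sum_iq(x_i)$. We assume no smoothness: adjacent records may have unrelated values. A mechanism is \emph{$(\alpha,\beta)$-accurate} if $\Pb[\|\mathcal M(x,q)-q(x)\|_\infty>\alpha]\le\beta$ for all $x$ and $q$.

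An \emph{evaluation} computes $q(u)$ for one $u\in\X$. Running time counts evaluations, listings of the neighbors of a vertex, operations on real numbers, and draws from standard distributions.

\subsection{Standard Tools}
\begin{fact}[\cite{dr,kov}]\label{fact:dp}
\leavevmode
\begin{enumerate}
\item Adding $\mathrm{Lap}(1/\epsilon)$ to a statistic of sensitivity $1$ is $(\epsilon,0)$-private. For $\epsilon<1$, adding Gaussian noise of standard deviation greater than $\eta\sqrt{2\ln(1.25/\delta)}/\epsilon$ to each coordinate of a statistic of Euclidean sensitivity $\eta$ is $(\epsilon,\delta)$-private.
\item Choosing an item with probability proportional to the exponential of a score of sensitivity $s$ is $(2s,0)$-private.
\item An adaptive composition of $(\epsilon_i,\delta_i)$-private steps is $(\sum\epsilon_i,\sum\delta_i)$-private. If all $\epsilon_i\le1$, then for every $\delta'>0$ it is also $\big(2V+\sqrt{2V\ln(1/\delta')},\ \delta'+\sum\delta_i\big)$-private, where $V=\sum\epsilon_i^2$.
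\end{enumerate}
\end{fact}

\begin{fact}[Johnson--Lindenstrauss]\label{fact:jl}
There is a constant $C_0$ with the following property. Fix $N$ points of $\R^k$, and let $\Pi$ be an $m\times k$ standard Gaussian matrix with $m\ge C_0(\ln N+P)$. With probability at least $1-e^{-2P}$, every difference $y$ of two of the points satisfies $\frac12\sqrt m\|y\|\le\|\Pi y\|\le2\sqrt m\|y\|$.
\end{fact}

\section{A Subexponential $\dX$-Private Mechanism for Linear Queries}

We begin with an example of what the metric offers and what it does not.

\begin{example}
In the hard instances for differential privacy, the workload vanishes except at a few secret records. An accurate mechanism must use some secret record $z$ that it holds. When $z$ is replaced by an unrelated record, the mechanism cannot find $z$ again, and privacy fails. On the hypercube this instance is harmless. If one bit of $z$ is flipped, a search of a small ball recovers $z$, and the mechanism can behave as before.

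Now suppose that the workload is supported on a large tree of high degree, on which it varies slowly. Every ball in the tree consists mostly of its boundary, so a local search returns different results from adjacent starting points. To hide its starting point the mechanism must travel far, and it cannot afford to search exhaustively on the way.\qed
\end{example}

Our main result is the following.

\begin{theorem}\label{thm:upper}
Let $P$ be at least a sufficiently large absolute constant, and at least each of
\[
1/\alpha,\quad1/\epsilon,\quad\ln(1/\beta),\quad\ln(1/\delta),\quad\ln k,\quad\ln n,\quad\ln\Delta,\quad\ln\ln N .
\]
If $n\ge P^8\sqrt{\ln N}$, then Algorithm~\ref{alg:release} is $(\epsilon,\delta)$-private on $G$, is $(\alpha,\beta)$-accurate for workloads of $k$ linear queries, and runs in time $\exp\big(P^{O(1)}\sqrt{\ln N}\big)$.
\end{theorem}

On the hypercube, with constant $\alpha,\epsilon$ and with $k,n,1/\beta,1/\delta$ at most quasi-polynomial in $d$, the time is $2^{\tilde O(\sqrt d)}$.

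The main subroutine sees a single record $z$ and a public direction $\lambda$. It privately releases a point near $\conv q(\X)$ that is almost as large as $q(z)$ in direction $\lambda$. It maintains a public set $S$ containing a ball around $z$, and a public map $h:S\to\conv q(\X)$. These are stored as programs, never as tables. It then repeats three steps:
\begin{enumerate}
\item Replace $h$ by a sequence of maps with values in $\conv h(S)$, such that nearby records almost agree in most terms of the sequence.
\item Turn the sequence into one map whose Lipschitz constant is well below $\operatorname{diam}h(S)/\sqrt{\ln N}$.
\item Release a noisy sketch of that map at $z$, and discard the records inconsistent with the sketch. This halves the diameter of $h(S)$.
\end{enumerate}
Once the diameter is small, $h(z)$ can be released with little noise.

Until Section~\ref{sec:release}, $P$ is any sufficiently large number with $\ln k,\ln\Delta,\ln\ln N\le P$, and
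\[
\eta=P^{-5},\quad \ell=\lceil5P^4\rceil,\quad m=\lceil C_0(\ln N+P)\rceil,\quad T=\lceil3000\sqrt m/\eta\rceil,\quad a=\lceil10^9/\eta^2\rceil .
\]
Note that $T\le P^{O(1)}\sqrt{\ln N}$ and $k,m,T\le e^{2P}$. The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{Private Restriction}
The subroutine reads $z$ only through the following instance of propose-test-release~\cite{dl}.

\begin{algo}[$\mathrm{Restrict}(S,F)$]
The set $S\subseteq\X$ and the map $F:S\to\R^r$ are public.
\begin{enumerate}
\item Halt if $z\notin S$, or if $\min\{\ell,\dist(z,\X\setminus S)\}+\mathrm{Lap}(P^3)<\ell/2$.
\item Release $y=F(z)+\mathcal N(0,P^{-2}I)$ and return $S'=\{u\in S:\|F(u)-y\|_\infty\le1\}$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:restrict}
Let $F$ be $\eta$-Lipschitz and $r\le e^{2P}$. Then $\mathrm{Restrict}$ is $(2P^{-3},e^{-2P})$-private on $G$. If $B(z,\ell)\subseteq S$, then with probability at least $1-2e^{-2P}$ it does not halt and $B(z,\ell)\subseteq S'$.
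\end{lemma}

\subsection{The Midpoint Process}
Suppose that $h(S)$ has diameter at most $1$. Each record holds the mean and the variance of a distribution on $h(S)$. If two records have different means, mixing their distributions increases the variance. The variance is bounded, so records that always mix with their best partner soon agree.

We need partners at distance up to $T$, and searching all of them in each of $T$ rounds would cost about $\Delta^{T^2}$. Each record therefore \emph{learns} a sampler for its partners. Set
\[
M=3T(\Delta+1)^a,\qquad M'=M\lceil\ln(TN^2)+2P\rceil .
\]

\begin{algo}[Midpoint process]\label{alg:mid}
For $u\in S$ let $h_0(u)=h(u)$ and $\nu_0(u)=0$. Pad every neighbor list to length $\Delta+1$ with self-loops. Let $\pi_0^u$ be the law of the endpoint of a $T$-step random walk from $u$, with the endpoint replaced by $u$ if it lies outside $S$. For $t=0,\dots,T-1$:
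\begin{enumerate}
\item Rank the records $w\in S$ by the score
\[
s_t^u(w)=\tfrac12\big(\nu_t(u)+\nu_t(w)\big)+\tfrac14\|h_t(u)-h_t(w)\|^2,
\]
higher being better, with ties broken by a fixed order.
\item Let $w$ be the best among $u$ and $M'$ independent draws from $\pi_t^u$. Set $h_{t+1}(u)=\frac12(h_t(u)+h_t(w))$ and $\nu_{t+1}(u)=s_t^u(w)$.
\item A draw from $\pi_{t+1}^u$ is, with probability $1/T$, the best of $M$ independent draws from $\pi_t^u$, and otherwise a single draw from $\pi_t^u$.
\end{enumerate}
The $M'$ draws in step 2 use public random seeds that are fresh in each round and shared by all $u$. Thus each $h_t$ is a public function on $S$.
\end{algo}

\begin{lemma}\label{lem:mid}
Each $h_t(u)$ lies in $\conv h(S)$ and can be computed in $\exp(TP^{O(1)})$ steps, counting a call to $h$ or a membership test for $S$ as one step. With probability at least $1-e^{-2P}$ over the seeds, the following holds. For all $u,v\in S$ with $\dist(u,v)\le T$, there is a set $E$ of at most $4T/a$ rounds such that
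\[
\sum_{t<T,\ t\notin E}\|h_t(u)-h_t(v)\|^2\le2 .
\]
\end{lemma}

\subsection{Smoothing}
In a typical round, records at distance $T$ now differ by about $T^{-1/2}$. We want adjacent records to differ by about $T^{-1}$. The exceptional rounds depend on the pair, so we first limit their influence with a bounded embedding.

Let $\sigma^2=a/T$. Let $\phi$ be the feature map of the Gaussian kernel, which maps $\R^k$ into a Hilbert space and satisfies $\ip{\phi(y)}{\phi(y')}=\exp(-\|y-y'\|^2/2\sigma^2)$. Put $\Phi(u)=(\phi(h_t(u)))_{t<T}$. Let $c_j(u)$ be the center of the smallest ball containing $\Phi(B(u,j)\cap S)$, and let
\[
c(u)=\frac1{T-1}\sum_{j=1}^{T-1}c_j(u).
\]
Write $c^t(u)$ for block $t$ of $c(u)$. It is a convex combination of the vectors $\phi(h_t(w))$ with $w\in B(u,T)\cap S$.

\begin{lemma}\label{lem:center}
Assume the event of Lemma~\ref{lem:mid}. Then $c$ is $\sqrt{160/a}$-Lipschitz, and each $u\in S$ has $\|c^t(u)\|\ge0.999$ for at least $T/2$ values of $t$.
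\end{lemma}

A block of norm close to $1$ can be decoded stably.

\begin{lemma}\label{lem:mode}
Let $\mu$ be a convex combination of vectors $\phi(y_i)$ with $\|\mu\|\ge0.995$. Then $y\mapsto\ip\mu{\phi(y)}$ has a unique maximizer $\mathrm{mode}(\mu)$, which lies in $\conv\{y_i\}$. If $\mu'$ is another such combination and $\|\mu-\mu'\|\le1/10$, then
\[
\|\mathrm{mode}(\mu)-\mathrm{mode}(\mu')\|\le5\sigma\|\mu-\mu'\| .
\]
\end{lemma}

\subsection{A $\dX$-Private Best Response}

\begin{algo}[$\mathrm{Respond}_P(z,\lambda)$]\label{alg:respond}
The vector $\lambda\in\R^k$ is public and $\|\lambda\|_1\le1$. If any step halts, the output is $0$.
\begin{enumerate}
\item Let $R_0=\lceil2P/\eta\rceil$, and let $w_j(u)$ be the first maximizer of $\ip\lambda{q(\cdot)}$ on $B(u,j)$. Set $h(u)=\frac1{R_0}\sum_{j=0}^{R_0-1}q(w_j(u))$, $S=\mathrm{Restrict}(\X,P\ip\lambda h)$ and $\rho=2\sqrt k$.
\item While $\rho>\eta/P$:
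\begin{enumerate}
\item Apply the midpoint process to $h/\rho$ on $S$, and form $c$.
\item Let $S'=\mathrm{Restrict}\big(S,\,u\mapsto(1000\|c^t(u)\|)_{t<T}\big)$, and let $y$ be the released vector. Put $I=\{t:y_t\ge997\}$. Halt if $|I|<T/2$.
\item For $u\in S'$ define $h'(u)=\frac\rho{|I|}\sum_{t\in I}\mathrm{mode}(c^t(u))$.
\item Draw a fresh public $m\times k$ standard Gaussian matrix $\Pi$. Set $S\leftarrow\mathrm{Restrict}(S',8\Pi h'/\rho)$, $h\leftarrow h'$ and $\rho\leftarrow\rho/2$.
\end{enumerate}
\item Call $\mathrm{Restrict}(S,Ph)$ and output the released vector divided by $P$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:respond}
$\mathrm{Respond}_P$ is $(1/P,e^{-P})$-private on $G$ and runs in time $\exp(P^{O(1)}\sqrt{\ln N})$. With probability at least $1-e^{-P}$, its output is within $1/P$ in $\ell_\infty$ of some $v\in\conv q(\X)$ with $\ip\lambda v\ge\ip\lambda{q(z)}-2/P$.
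\end{proposition}

\subsection{Query Release}\label{sec:release}
The outer loop is the DualQuery algorithm of Gaboardi et al.~\cite{dualquery}. That algorithm calls an exact optimizer over $\X$. We replace the optimizer by the responses of the records themselves.

\begin{algo}[Release]\label{alg:release}
Let $\gamma=\alpha/8$, $T_0=\lceil\ln(2k)/\gamma^2\rceil$ and $m_0=\lceil2\gamma^{-2}\ln(4NT_0/\beta)\rceil$. For $s=1,\dots,T_0$:
\begin{enumerate}
\item Draw $m_0$ independent signed basis vectors $e\in\{\pm e_1,\dots,\pm e_k\}$, with probabilities proportional to $\exp\big(\gamma\sum_{s'<s}\ip e{q(x)-y^{s'}}\big)$. Let $\lambda_s$ be their average.
\item Let $y^s$ be $\frac1n\sum_i\mathrm{Respond}_{P^4}(x_i,\lambda_s)$, clipped to $[-1,1]^k$.
\end{enumerate}
Output $\frac1{T_0}\sum_sy^s$.
\end{algo}

\section{Lower Bounds}

In this section $\X=\{0,1\}^d$. The mechanism has unlimited computing power, but it learns about the workload only through at most $W$ adaptive evaluations. It is $(\frac1{100},\frac1{100})$-accurate for all workloads of $k$ queries, and
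\begin{equation}\label{eq:regime}
n,d\ge 2,\qquad k\ge n^2d^9,\qquad\delta\le n^{-2}d^{-4}.
\end{equation}
The condition on $k$ is needed up to a factor polynomial in $d$ and $\log n$, because the Gaussian mechanism answers nearly $n^2$ queries with $n$ evaluations. Below, $C$ is an absolute constant.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}. If the mechanism is $(\epsilon,\delta)$-private on the hypercube, then
\[
\log_2W\ \ge\ \frac{\sqrt d}{C\,(e^\epsilon+\ln(nd))}-C\ln(nd).
\]
\end{theorem}

For comparison, we state the black-box form of Ullman's argument~\cite{ullman}.

\begin{proposition}\label{prop:pure}
Assume \eqref{eq:regime}. If the mechanism is $(d/10,\delta)$-differentially private for whole records, then $\log_2W\ge d/3-C\ln(nd)$. In particular, this bound applies if it is $(1/10,0)$-private on the hypercube.
\end{proposition}

The proof of Theorem~\ref{thm:lower} places each record in a maze. Fix an integer $J\ge1$, and let $R=4J+1$ and $L=(J+1)R$. Give each edge $f$ of a finite rooted tree an independent level $\lev(f)$. The level equals each $j\in[J]$ with probability $1/(2J)$, and equals $\infty$ with probability $1/2$. A vertex is \emph{alive} if, on the path from the root to it, every edge $f$ is followed by fewer than $R\lev(f)$ edges. Thus a wrong turn becomes visible only much later, and only to an explorer who has avoided all worse turns since.

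\begin{lemma}\label{lem:maze}
An algorithm that adaptively tests $W$ vertices finds a living vertex of depth at least $L$ with probability at most $W2^{-J}$.
\end{lemma}

Since $L=O(J^2)$, a maze with $J=\tilde\Omega(\sqrt d)$ fits in the hypercube. We put a stationary Gaussian workload on the maze. Every accurate answer can then be traced to a vertex near some record, and the direction of that vertex betrays one bit of the record. The proofs are in Appendix~\ref{app:lower}.

\section{Discussion}

\descr{Source of the Square Root:} The Gaussian mechanism can locate one of $N$ points to within half their diameter when the sensitivity is about $1/\sqrt{\ln N}$ of the diameter. The midpoint process gains a factor $\sqrt T$ in sensitivity from $T$ rounds. The enclosing balls gain a second factor $\sqrt T$ from radius $T$. The gains multiply while the logarithms of the costs add, so $T\approx\sqrt{\ln N}$ suffices.

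\descr{Other Metrics:} Theorem~\ref{thm:upper} uses only the size and the degree of $G$. It covers attributes with polynomially large alphabets, single events in a user's history, edit distance on strings of bounded length, and sparse Blowfish policies without constraints~\cite{hmd}. Unequal edge budgets can be handled by taking $\epsilon$ to be the smallest one. Some dependence of the exponent on $1/\epsilon$ is unavoidable, because a budget of $1/d$ per attribute protects the whole record.

\descr{Trust:} Each owner can run $\mathrm{Respond}$ on their own record. The curator is needed only to sample queries, and that step is differentially private for whole records.

\descr{Limitations:} The result is asymptotic. The power of $P$ in the exponent is large, and we do not propose the mechanism for practical use. The queries are fixed in advance, and the output is a list of answers and not a synthetic dataset. The upper bound applies to queries given as circuits, but the lower bounds concern mechanisms that only evaluate them. We do not know how to derive the analogue of Theorem~\ref{thm:lower} for circuits from a standard cryptographic assumption.

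\section{Related Work}

Linear queries under metric privacy in the central model are studied in~\cite{kpak,haney,icc}. These works transform the queries or calibrate noise to a Lipschitz constant, with the aim of reducing error. The closest work to ours is~\cite{gkms}, which separates per-attribute from per-record privacy in sample complexity. Its algorithms for general workloads either project onto $\conv q(\X)$ or keep a distribution on $\X$. Our separation is in running time.

Under ordinary differential privacy, time below $|\X|$ is known for special workloads~\cite{tuv,fpt} or with an optimization oracle~\cite{dualquery}. Recent general mechanisms~\cite{fastmwem,zou} still work with a vector indexed by the universe. Linder et al.~\cite{lrss} study the number of evaluations needed to release one real-valued black-box function, where searching a small neighborhood of the input suffices. Theorem~\ref{thm:lower} shows that it does not suffice for many queries, even when only one bit is protected.

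Several of our ingredients are borrowed. The outer loop is from~\cite{dualquery}. Step 1 of Algorithm~\ref{alg:respond} is in the spirit of inverse sensitivity~\cite{ad}. Repeated private shrinking of a region appears in~\cite{coinpress}, and random projection for query release in~\cite{nikolov}. The inequality for nested enclosing balls is classical, and progress arguments based on it appear in core-set algorithms~\cite{bc}. Our maze follows the idea of the recursively decorated graphs of Gily\'en, Hastings and Vazirani~\cite{ghv} (see also~\cite{hls}), which separate quantum from classical computation. We use a randomized variant and analyze it directly. The tracing identity is a form of the fingerprinting lemma~\cite{buv,dssuv}. We believe the following parts to be new: the midpoint process with learned samplers, its combination with kernel smoothing, and the use of a maze to trace a single bit.

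\section{Conclusion}

With a budget per attribute and an inverse polynomial $\delta$, answering a large polynomial number of arbitrary linear queries takes $2^{\tilde\Theta(\sqrt d)}$ evaluations, and the upper bound holds for running time as well. A privacy metric therefore removes the exponential barrier to query release, although it cannot give a general black-box mechanism that is efficient. Adaptive queries and cryptographic lower bounds are left open.

\appendix

\section{Proofs for the Mechanism}\label{app:upper}

\subsection{Private Restriction}
\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Let $z,z'$ be adjacent. If both lie in $S$, then step 1 is $(P^{-3},0)$-private. Step 2 is $(P^{-3},e^{-2P})$-private by Fact~\ref{fact:dp}, because $1/P>P^3\eta\sqrt{2\ln(1.25e^{2P})}$.

Otherwise both records are within distance $1$ of $\X\setminus S$. Each run then continues with probability at most $\frac12\exp(-(\ell/2-1)/P^3)\le e^{-2P}$. So the two output laws are within $e^{-2P}$ in total variation.

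Now let $B(z,\ell)\subseteq S$. The same tail bound shows that step 1 halts with probability at most $e^{-2P}$. Some coordinate of the noise exceeds $1/2$ in absolute value with probability at most $2e^{2P}e^{-P^2/8}\le e^{-2P}$. A shortest path from $z$ to $u\in B(z,\ell)$ stays in $S$, so $\|F(u)-F(z)\|_\infty\le\ell\eta\le1/2$. Hence $u\in S'$.
\end{proof}

\subsection{The Midpoint Process}
\begin{proof}[Proof of Lemma~\ref{lem:mid}]
By induction, $h_t(u)$ is the mean of a random point $Y$ of $h(S)$, and $\nu_t(u)=\E\|Y-\E Y\|^2$. Indeed, $s_t^u(w)$ is the variance of the equal mixture of the distributions held by $u$ and $w$. So $h_t(u)\in\conv h(S)$, and $\nu_t(u)=\frac12\E\|Y-Y'\|^2\le\frac12$ for an independent copy $Y'$. Since $s_t^u(u)=\nu_t(u)$, the sequence $\nu_t(u)$ is nondecreasing.

Fix $u,v\in S$ with $\dist(u,v)\le T$. Call round $t$ \emph{exceptional for $(u,v)$} if the records that $u$ ranks at least as high as $v$ have total $\pi_t^u$-mass at most $1/M$. In such a round, the best of $M$ draws equals $v$ with probability at least
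\[
M\pi_t^u(v)(1-1/M)^{M-1}\ge M\pi_t^u(v)/3 .
\]
Hence $\pi_{t+1}^u(v)\ge(\Delta+1)^a\pi_t^u(v)$. In every round, $\pi_{t+1}^u(v)\ge(1-1/T)\pi_t^u(v)$. Also $\pi_0^u(v)\ge(\Delta+1)^{-T}$. If there are $b$ exceptional rounds, then
\[
1\ge\pi_T^u(v)\ge\tfrac14(\Delta+1)^{ab-T},
\]
so $b\le(T+2)/a\le2T/a$.

The distribution $\pi_t^u$ and the ranking in round $t$ depend only on the seeds of earlier rounds. So if the round is not exceptional, all $M'$ draws rank below $v$ with conditional probability at most $e^{-M'/M}$. By a union bound over $(u,v,t)$, with probability at least $1-e^{-2P}$ this never happens. In that case $\nu_{t+1}(u)\ge s_t^u(v)$ in every round that is not exceptional for $(u,v)$.

Let $E$ be the set of rounds that are exceptional for $(u,v)$ or for $(v,u)$. For $t\notin E$,
\[
\nu_{t+1}(u)+\nu_{t+1}(v)\ge\nu_t(u)+\nu_t(v)+\tfrac12\|h_t(u)-h_t(v)\|^2 .
\]
The sum $\nu_t(u)+\nu_t(v)$ is nondecreasing and lies in $[0,1]$, which gives the stated bound.

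Evaluating $(h_{t+1},\nu_{t+1})$, or drawing from $\pi_{t+1}$, takes $O(M')$ evaluations and draws with index $t$. The recursion therefore has size $O(M')^T=\exp(TP^{O(1)})$, and this also bounds the length of the seeds.
\end{proof}

\subsection{Smoothing}
\begin{proof}[Proof of Lemma~\ref{lem:center}]
We have $\|\phi(y)-\phi(y')\|^2\le\min\{2,\|y-y'\|^2/\sigma^2\}$. By Lemma~\ref{lem:mid}, for $u,v\in S$ at distance at most $T$,
\begin{equation}\label{eq:diam}
\|\Phi(u)-\Phi(v)\|^2\le2\cdot\frac{4T}a+\frac2{\sigma^2}=\frac{10T}a .
\end{equation}
Let $r_j(u)$ be the radius of the ball defining $c_j(u)$. Then $r_j(u)^2\le10T/a$ for $j\le T$.

Suppose that finite sets $A\subseteq A'$ have smallest enclosing balls with centers $o,o'$ and radii $r,r'$. The point $o$ is a convex combination of points of $A$ at distance exactly $r$ from $o$. Averaging the squared distances from those points to $o'$ gives
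\[
\|o-o'\|^2\le r'^2-r^2 .
\]
Let $u,v\in S$ be adjacent. Both $B(u,j)$ and $B(v,j)$ contain $B(u,j-1)$ and are contained in $B(u,j+1)$. Comparing both centers with $c_{j+1}(u)$ yields
\[
\|c_j(u)-c_j(v)\|^2\le4\big(r_{j+1}(u)^2-r_{j-1}(u)^2\big).
\]
The right side sums over $1\le j<T$ to at most $80T/a$. By convexity, $\|c(u)-c(v)\|^2\le160/a$.

Finally, $c(u)\in\conv\Phi(B(u,T)\cap S)$, so \eqref{eq:diam} gives $\|c(u)-\Phi(u)\|^2\le10T/a$. At least half of the blocks $c^t(u)$ are therefore within $\sqrt{20/a}\le0.001$ of the unit vector $\phi(h_t(u))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mode}]
Rescale so that $\sigma=1$, and let $f(y)=\ip\mu{\phi(y)}$. This function is positive and vanishes at infinity, so it has a maximizer $y$. The equation $\nabla f(y)=0$ expresses $y$ as a convex combination of the $y_i$. A weighted average of the values $f(y_i)$ equals $\|\mu\|^2$. Thus $f(y)\ge\|\mu\|^2$, and
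\[
\|\mu-\phi(y)\|^2\le1-\|\mu\|^2\le0.01 .
\]
Differentiating the kernel shows that, for a unit direction $e$, we have $\|\partial_e\phi\|=1$, $\|\partial_e^2\phi\|=\sqrt3$ and $\ip\phi{\partial_e^2\phi}=-1$. So at every point $w$ with $\|w-y\|\le1/3$,
\begin{equation}\label{eq:hess}
|\partial_e^2f(w)+1|\le\sqrt3\,\|\mu-\phi(w)\|\le\sqrt3\,(0.1+1/3)<4/5 .
\end{equation}
Let $y'$ be any maximizer of $f'=\ip{\mu'}{\phi(\cdot)}$. Then $\|\phi(y)-\phi(y')\|\le0.3$, which forces $\|y-y'\|\le1/3$. By \eqref{eq:hess},
\[
\tfrac15\|y-y'\|\le\|\nabla f(y')\|=\|\nabla(f-f')(y')\|\le\|\mu-\mu'\| .
\]
Taking $\mu'=\mu$ gives uniqueness.
\end{proof}

\subsection{Best Response}
\begin{proof}[Proof of Proposition~\ref{prop:respond}]
The loop runs at most $\lceil\log_2(2\sqrt kP/\eta)\rceil\le P$ times. So there are at most $2P+2$ calls to $\mathrm{Restrict}$.

Consider an idealized algorithm that also halts when the seeds violate Lemma~\ref{lem:mid}, or when $\Pi$ violates Fact~\ref{fact:jl} on $h'(S')$. Both conditions depend only on public values. Given any history, each occurs with probability at most $e^{-2P}$. Hence, on every input, the two algorithms are within $2Pe^{-2P}$ in total variation. We analyze the idealized one.

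\emph{Every call is Lipschitz.} We claim that, whatever values are released, each call to $\mathrm{Restrict}$ receives an $\eta$-Lipschitz map, and $\operatorname{diam}h(S)\le\rho$ each time the loop condition is tested.

For step 1, let $g_j(u)=\ip\lambda{q(w_j(u))}\in[-1,1]$. Adjacent $u,v$ satisfy $g_j(u)\le g_{j+1}(v)$. Summing over $j$ shows that $\ip\lambda h$ is $2/R_0$-Lipschitz, so $P\ip\lambda h$ is $\eta$-Lipschitz. The initial diameter is at most $2\sqrt k$.

In step 2(b), the Lipschitz constant is at most $1000\sqrt{160/a}\le\eta/2$ by Lemma~\ref{lem:center}.

For $u\in S'$ and $t\in I$ we have $\|c^t(u)\|\ge0.996$, so $h'$ is well defined. For adjacent $u,v\in S'$, Lemmas~\ref{lem:center} and~\ref{lem:mode} and the Cauchy--Schwarz inequality give
\[
\frac{\|h'(u)-h'(v)\|}\rho\le\frac{5\sigma}{\sqrt{|I|}}\|c(u)-c(v)\|\le5\sqrt{\frac aT}\sqrt{\frac2T}\sqrt{\frac{160}a}\le\frac{90}T .
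\]
So the map in step 2(d) has Lipschitz constant at most $1440\sqrt m/T\le\eta/2$.

Two records that survive step 2(d) have sketches that differ by at most $2$ in each coordinate, and hence by at most $2\sqrt m$ in norm. By Fact~\ref{fact:jl}, their values under $h'$ differ by at most $\rho/2$. This preserves the diameter bound.

In step 3, the image of $S$ under $Ph$ has diameter at most $\eta$. The claim follows.

\emph{Privacy.} By Lemma~\ref{lem:restrict} and composition, the real algorithm is $(O(P^{-2}),O(P)e^{-2P})$-private. This is within the stated bound for large $P$.

\emph{Accuracy.} By Lemma~\ref{lem:restrict}, except with probability $O(P)e^{-2P}$, no call halts and all the sets contain $B(z,\ell)$. Then $z\in S'$ in step 2(b), so Lemma~\ref{lem:center} gives $|I|\ge T/2$.

After step 1, every $u\in S$ satisfies
\[
\ip\lambda{h(u)}\ge\ip\lambda{h(z)}-2/P\ge\ip\lambda{q(z)}-2/P .
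\]
By Lemmas~\ref{lem:mid} and~\ref{lem:mode}, each iteration replaces $h(S)$ by a subset of its convex hull. So the final value $v=h(z)$ lies in $\conv q(\X)$ and satisfies $\ip\lambda v\ge\ip\lambda{q(z)}-2/P$. Since $z$ survives the last call, the output is within $1/P$ of $v$.

\emph{Running time.} Each $c_j(u)$ is given by a convex quadratic program in at most $(\Delta+1)^T$ weights, with an explicit Gram matrix. For the mode, start at the point $y_i$ with the largest value of $f$. As in the proof of Lemma~\ref{lem:mode}, it lies within $\sigma/3$ of the mode. Gradient ascent with step $\sigma^2$ then stays in $\conv\{y_i\}$, and it converges geometrically by \eqref{eq:hess}. We run both solvers deterministically to precision $(aT)^{-10}$. Their results are still public functions of $u$ with values in the required convex hulls, and the errors are absorbed by the slack in the bounds above.

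Evaluating the map of step 1 costs $\exp(P^{O(1)})$. Each iteration multiplies the cost of evaluating $h$ and testing membership in $S$ by $\exp(TP^{O(1)})$. Each call to $\mathrm{Restrict}$ examines at most $(\Delta+1)^\ell$ records. With at most $P$ iterations, the total is $\exp(P^{O(1)}\sqrt{\ln N})$.
\end{proof}

\subsection{Query Release}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $T_0=O(P^3)$, $\gamma T_0=O(P^2)$ and $m_0=O(P^3\ln N)$. The running time follows from Proposition~\ref{prop:respond}.

\emph{Privacy.} Fix two datasets that differ by moving record $i$ along an edge. The responses of the other records cost nothing. The $T_0$ responses of record $i$ are each $(P^{-4},e^{-P^4})$-private. The $T_0m_0$ draws are each $(4\gamma T_0/n,0)$-private. In Fact~\ref{fact:dp} we therefore have
\[
V=O(P^{-5})+O(P^{10}\ln N/n^2)=O(P^{-5}).
\]
With $\delta'=e^{-2P}$, the whole algorithm is $(O(P^{-2}),e^{-P})$-private, and hence $(\epsilon,\delta)$-private.

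\emph{Accuracy.} Let $\bar\lambda_s$ be the mean of the distribution sampled in round $s$. By Hoeffding's inequality, with probability at least $1-\beta/2$ we have $|\ip{\lambda_s-\bar\lambda_s}{q(u)}|\le\gamma$ for all $s$ and $u$. The same bound then holds on $\conv q(\X)$. With probability at least $1-nT_0e^{-P^4}\ge1-\beta/2$, all responses succeed.

On these events, $y^s$ is within $\gamma$ in $\ell_\infty$ of a point $v^s\in\conv q(\X)$ with $\ip{\lambda_s}{q(x)-v^s}\le2\gamma$. Hence $\ip{\bar\lambda_s}{q(x)-y^s}\le5\gamma$. Now apply the regret bound for exponential weights, with $2k$ experts, gains in $[-2,2]$ and rate $\gamma$. For every signed basis vector $e$,
\[
\frac1{T_0}\sum_s\ip e{q(x)-y^s}\le5\gamma+\frac{\ln(2k)}{\gamma T_0}+2\gamma\le\alpha.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{The Maze}
\begin{proof}[Proof of Lemma~\ref{lem:maze}]
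We may assume that the algorithm is deterministic. An edge $f$ in position $i$ on a path from the root has \emph{deadline} $i+R\lev(f)$. A vertex is dead exactly when some deadline on its path is at most its depth. We strengthen the test: at a dead vertex, it \emph{returns} the edge on the path with the smallest deadline, preferring the earliest edge in a tie. Let $N_j$ be the number of distinct edges of level $j$ that are returned.

We use the following switching observation. Suppose that in some run the algorithm tests a vertex $v$, and that lowering the level of an edge $f$ to $j$ would make the test at $v$ return $f$. Call $f$ \emph{$j$-switchable} in that run. Lowering $\lev(f)$ can change a response only into $f$. So the modified run either agrees with the original until it tests $v$, or returns $f$ earlier. In both cases it returns $f$. Conditioning on all other levels gives
\begin{equation}\label{eq:switch}
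\Pb[\lev(f)=j\text{ and $f$ is returned}]\ge\frac1{2J}\,\Pb[f\text{ is $j$-switchable}].
\end{equation}

Let $j<J$, and suppose that a test returns an edge $e$ of level $j+1$. The tested path contains at least $R$ edges after $e$. Each of the first $R-1$ of them has level greater than $j$, and at level $j$ it would have a strictly smaller deadline than $e$. So these $R-1$ edges are $j$-switchable.

An edge lying below another edge of the same level is never returned. Hence different returned edges of level $j+1$ give disjoint sets of switchable edges. Summing \eqref{eq:switch} over $f$,
\[
\E N_j\ge\frac{R-1}{2J}\,\E N_{j+1}=2\,\E N_{j+1}.
\]
If a living vertex of depth at least $L$ is found, then the first $R$ edges of its path are $J$-switchable. So $\E N_J$ is at least twice the success probability. Since $N_1\le W$, the lemma follows.
\end{proof}

\subsection{Three Auxiliary Lemmas}

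\begin{lemma}\label{lem:girth}
Let $D\ge1$ and $d'\ge32D^2$ be integers. The hypercube $\{0,1\}^{d'}$ has a nonempty subgraph of minimum degree at least $D$ and girth greater than $d'/(16D^2)$.
\end{lemma}
\begin{proof}
We use the deletion method. Keep each edge with probability $4D/d'$, so that $2D\cdot2^{d'}$ edges remain in expectation. A closed walk uses each coordinate an even number of times. Hence a vertex starts at most $(2j-1)!!\,d'^j\le(jd')^j$ closed walks of length $2j$. The expected number of surviving cycles of length $2j\le d'/(16D^2)$ is therefore at most
\[
2^{d'}\sum_j(16jD^2/d')^j\le2^{d'} .
\]
Delete an edge from each such cycle. Some outcome retains at least $D\cdot2^{d'}$ edges. Repeatedly removing vertices of degree below $D$ leaves a nonempty subgraph.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\varrho_s=1-s^2/L^2$ for $s\in[L]$. There are numbers $b_s$ with $|b_s|\le2$ and $\sum_sb_s\varrho_s^{\,r}=1$ for all integers $0\le r<L$ (with $0^0=1$).
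\end{lemma}
\begin{proof}
Take the Lagrange coefficients for evaluating at $1$ a polynomial of degree less than $L$. They are $b_s=\prod_{s'\ne s}\frac{s'^2}{s'^2-s^2}$, so $|b_s|=\frac{2\,(L!)^2}{(L-s)!\,(L+s)!}\le2$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $p$ be uniform on $[-\frac12,\frac12]^k$, and let $g_1,\dots,g_r$ be independent standard Gaussian vectors, independent of $p$. Let $|\kappa_s|\le\kappa$. Suppose that $\hat p\in[-1,1]^k$ is computed from $(g_s+\kappa_sp)_{s\le r}$ and independent randomness, and that $\E|\hat p_j-p_j|\le1/25$ for all $j$. Define
\[
\psi(g)=\frac1k\sum_j\big(\tfrac14-p_j^2\big)\hat p_j\,g_j\quad(g\in\R^k),\qquad\theta=\frac1{20r\kappa}.
\]
Then $\Pb[|\psi(g_s)|\ge\theta]\ge\theta^2$ for some $s$.
\end{lemma}
\begin{proof}
Differentiating the Gaussian density gives $\partial_{p_j}\E[\hat p_j\mid p]=\sum_s\kappa_s\E[\hat p_j(g_s)_j\mid p]$. Multiply by $\frac14-p_j^2$ and integrate by parts:
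\[
\sum_s\kappa_s\,\E\psi(g_s)=\frac1k\sum_j\E[2p_j\hat p_j]\ge\frac16-\frac1{25}\ge\frac1{10}.
\]
So $\E|\psi(g_s)|\ge2\theta$ for some $s$. Since $\E\psi(g_s)^2\le1$, the Cauchy--Schwarz inequality gives $2\theta\le\theta+\Pb[|\psi(g_s)|\ge\theta]^{1/2}$.
\end{proof}

\subsection{Tracing One Bit}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Accuracy requires $W\ge1$. For large $C$ the claim is therefore trivial unless $\sqrt d$ exceeds $e^\epsilon+\ln(nd)$ by a large constant factor, which we assume. Let $d'=\lceil d/2\rceil$ and $D=\lceil16e^\epsilon+40\ln(nd)\rceil$, and let $H$ be the graph of Lemma~\ref{lem:girth}. Let $J$ be the largest integer with $2L+2\le d'/(16D^2)$. Then $J=\Omega(\sqrt d/D)$ and $L\le d$. Our records are pairs $(i,v)$ with $i\in[n]$ and $v\in\{0,1\}^{d'}$. The index $i$ fits in the remaining bits.

\emph{The instance.} Draw $p$ uniformly from $[-\frac12,\frac12]^k$, and let $\tau=1/(100\sqrt L)$. Independently for each $i\in[n]$, make the following choices.
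\begin{itemize}
\item Draw a uniform directed edge $(z_i,z_i')$ of $H$. The vertices within distance $L$ of $\{z_i,z_i'\}$ in $H$ induce a tree $\mathcal T_i$, which we root at $z_i$. All distances below are taken in this tree.
\item Draw levels on $\mathcal T_i$, conditioned on $\lev(z_iz_i')=\infty$.
\item For each $s\in[L]$, draw an independent centered Gaussian field $\xi_{i,s}:\mathcal T_i\to\R^k$ with covariance $\varrho_s^{\dist(u,v)}I$. That is, the value at the root is standard Gaussian, and the value at a child is $\varrho_s$ times the value at its parent plus independent $\mathcal N(0,(1-\varrho_s^2)I)$ noise.
\end{itemize}
For living $v\in\mathcal T_i$, let $q(i,v)$ be $p+\tau\sum_s\xi_{i,s}(v)$, clipped to $[-1,1]^k$. Let $q=0$ elsewhere. The dataset is $x=((i,z_i))_{i\le n}$.

Since $\lev(z_iz_i')=\infty$, rooting at $z_i'$ gives the same living vertices. The joint law of all these objects is therefore invariant under exchanging $z_i$ and $z_i'$.

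\emph{The mechanism stays close.} Let $U_i=\{v:\dist(z_i,v)<L\}$. Let $\tilde q$ agree with $q$ on the records $(i,v)$ with $v\in U_i$, and vanish elsewhere. Fix everything except the levels of $\mathcal T_i$. Then each evaluation of $q$ can be simulated by one test in the maze $\mathcal T_i$. Conditioning on $\lev(z_iz_i')=\infty$ at most doubles probabilities. By Lemma~\ref{lem:maze}, the runs on $(x,q)$ and $(x,\tilde q)$ with the same coins coincide except with probability
\[
\zeta_1=2nW2^{-J}.
\]

\emph{Some record is traced.} Let $\hat p$ be the output on $(x,\tilde q)$, clipped to $[-1,1]^k$. By accuracy, $\E|\hat p_j-p_j|\le0.03+\tau\sqrt L=1/25$.

Put $g_{i,s}=\xi_{i,s}(z_i)$. The residual field $\xi_{i,s}(v)-\varrho_s^{\dist(z_i,v)}g_{i,s}$ is independent of $g_{i,s}$. For $r<L$, Lemma~\ref{lem:interp} gives
\[
p+\tau\sum_s\varrho_s^{\,r}g_{i,s}=\tau\sum_s\varrho_s^{\,r}\big(g_{i,s}+b_sp/\tau\big).
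\]
So $\tilde q$ depends on $p$ and the $g_{i,s}$ only through the vectors $g_{i,s}+b_sp/\tau$. Lemma~\ref{lem:trace} applies with $\theta=1/(4000nL^{3/2})$. It gives an index $i$, which we now fix and drop from the notation, such that
\[
\Pb[\Psi(z)\ge\theta]\ge\theta^2,\qquad\text{where }\Psi(v)=\max_s|\psi(\xi_s(v))| .
\]

The \emph{tracer} knows $p$, $\mathcal T$ and the fields. It computes $\Psi$ from the output of the mechanism. If $\max_{\mathcal T}\Psi\ge\theta$, it accuses the lexicographically first maximizer. This rule treats $z$ and $z'$ symmetrically. The \emph{local tracer} does the same with $U$ in place of $\mathcal T$. Let $\omega\ge\theta^2$ be the probability that the local tracer accuses some vertex in the run on $(x,\tilde q)$.

\emph{The two tracers agree.} Let $v\in\mathcal T\setminus U$, and let $u$ be its last ancestor in $U$. Then $\xi_s(v)=\varrho_s^{\dist(u,v)}\xi_s(u)+g$. Here $g$ is centered Gaussian with covariance at most $I$, and is independent of $(p,\hat p)$ given the tree. Take a union bound over $s$ and $v$. Except with probability
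\[
\zeta_2=2L\,2^d\exp(-k\theta^2/L^4),
\]
every such $v$ satisfies $\Psi(v)<(1-L^{-2})\Psi(u)+L^{-2}\theta$. Thus $\Psi(v)<\max\{\Psi(u),\theta\}$, and the two tracers make the same decision.

\emph{The accusation points away from $z'$.} Deleting the edge $zz'$ splits $\mathcal T$ into the side of $z$ and the side of $z'$. Condition on $p$, $z$, the levels and fields on $U$, the other trees, and the coins of the mechanism. This determines the decision of the local tracer on $(x,\tilde q)$. It leaves $z'$ uniform among the neighbors joined to $z$ by an edge of level $\infty$. By Hoeffding's inequality there are at least $D/4$ such neighbors, except with probability $\zeta_3=e^{-D/8}$. At most one of them lies on the path from $z$ to the accused vertex.

Write $\zeta=\zeta_1+\zeta_2+\zeta_3$. For the tracer in the run on $(x,q)$, we conclude that
\begin{align*}
\Pb[\text{it accuses a vertex on the side of }z']&\le4\omega/D+\zeta,\\
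\Pb[\text{it accuses a vertex on the side of }z]&\ge\omega-4\omega/D-\zeta .
\end{align*}

\emph{Conclusion.} Let $x'$ be $x$ with $z$ replaced by $z'$, which changes one bit. By symmetry, in the run on $(x',q)$ the tracer accuses a vertex on the side of $z$ with probability at most $4\omega/D+\zeta$. Apply privacy to each fixed instance and average:
\[
\omega-4\omega/D-\zeta\le e^\epsilon(4\omega/D+\zeta)+\delta .
\]
Since $D\ge16e^\epsilon$, this gives $\theta^2/2\le2e^\epsilon\zeta+\delta$.

We have $\theta^2\ge4000^{-2}n^{-2}d^{-3}$, $e^\epsilon\le\sqrt d$, $\ln n\le\sqrt d$, $\zeta_2\le e^{-\Omega(d^2)}$, $\zeta_3\le(nd)^{-5}$ and $\delta\le n^{-2}d^{-4}$. For large $d$ it follows that $\zeta_1\ge\theta^2/(8\sqrt d)$. Hence $\log_2W\ge J-O(\ln(nd))$.
\end{proof}

\subsection{Pure Privacy and Whole Records}
\begin{proof}[Proof of Proposition~\ref{prop:pure}]
We may assume that $d$ is large and $n\le2^{d/6}$. Let $d'=\lceil d/2\rceil$. Draw $p$ as before, independent uniform $z_i\in\{0,1\}^{d'}$, and independent standard Gaussian vectors $g_i$. Let $q(i,z_i)$ be $p+g_i/100$, clipped, and let $q=0$ elsewhere. On the dataset $((i,z_i))_i$, Lemma~\ref{lem:trace} gives an index $i$ with $\Pb[|\psi(g_i)|\ge\theta]\ge\theta^2$, where $\theta=1/(4000n)$.

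Now replace record $i$ by $(i,0)$. If we also set $q(i,z_i)=0$, the run is independent of $(z_i,g_i)$. It then evaluates $(i,z_i)$ with probability at most $W2^{-d'}$, and has $|\psi(g_i)|\ge\theta$ with probability at most $2e^{-k\theta^2}\le2^{-d'}$. Unless it evaluates $(i,z_i)$, it coincides with the run on the true workload. Privacy therefore gives
\[
\theta^2\le e^{d/10}(W+1)2^{-d/2}+\delta .
\]
Since $\delta\le\theta^2/2$, the bound follows. The last claim holds because any two records are joined by a path of at most $d$ edges.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ad} H.~Asi and J.~C.~Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem{bc} M.~B\u adoiu and K.~L.~Clarkson. Smaller core-sets for balls. \emph{SODA}, 2003.
\bibitem{coinpress} S.~Biswas, Y.~Dong, G.~Kamath, and J.~Ullman. CoinPress: Practical private mean and covariance estimation. \emph{NeurIPS}, 2020.
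\bibitem{blr} A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to noninteractive database privacy. \emph{Journal of the ACM}, 60(2), 2013.
\bibitem{buv} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{cabp} K.~Chatzikokolakis, M.~E.~Andr\'es, N.~E.~Bordenabe, and C.~Palamidessi. Broadening the scope of differential privacy using metrics. \emph{PETS}, 2013.
\bibitem{dl} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{dnrrv} C.~Dwork, M.~Naor, O.~Reingold, G.~N.~Rothblum, and S.~Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. \emph{STOC}, 2009.
\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.
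\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem{dualquery} M.~Gaboardi, E.~J.~Gallego Arias, J.~Hsu, A.~Roth, and Z.~S.~Wu. Dual Query: Practical private query release for high dimensional data. \emph{ICML}, 2014.
\bibitem{fpt} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, and P.~Manurangsi. Fixed-parameter tractability of private synthetic data generation. arXiv:2606.11283, 2026.
\bibitem{gkms} B.~Ghazi, R.~Kumar, P.~Manurangsi, and T.~Steinke. Algorithms with more granular differential privacy guarantees. \emph{ITCS}, 2023. arXiv:2209.04053.
\bibitem{ghv} A.~Gily\'en, M.~B.~Hastings, and U.~Vazirani. (Sub)exponential advantage of adiabatic quantum computation with no sign problem. \emph{STOC}, 2021.
\bibitem{hls} Y.~Hamoudi, Y.~Le Borgne, and S.~T.~Sridhara. Dequantization barriers for guided stoquastic Hamiltonians. Preprint, 2026.
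\bibitem{haney} S.~Haney, A.~Machanavajjhala, and B.~Ding. Design of policy-aware differentially private algorithms. \emph{PVLDB}, 2015.
\bibitem{hlm} M.~Hardt, K.~Ligett, and F.~McSherry. A simple and practical algorithm for differentially private data release. \emph{NeurIPS}, 2012.
\bibitem{hr} M.~Hardt and G.~N.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{fastmwem} T.~Haris, S.~Choi, and M.~Laksanawisit. Fast-MWEM: Private data release in sublinear time. arXiv:2602.03732, 2026.
\bibitem{hmd} X.~He, A.~Machanavajjhala, and B.~Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. \emph{SIGMOD}, 2014.
\bibitem{icc} J.~Imola, A.~Roy Chowdhury, and K.~Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. arXiv:2405.02665, 2024.
\bibitem{kov} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.
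\bibitem{kpak} P.~Kamalaruban, V.~Perrier, H.~J.~Asghar, and M.~A.~Kaafar. Not all attributes are created equal: $\dX$-private mechanisms for linear queries. arXiv:1806.02389, 2018.
\bibitem{lrss} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating untrusted black-box functions. \emph{STOC}, 2025.
\bibitem{nikolov} A.~Nikolov. Private query release via the Johnson--Lindenstrauss transform. \emph{SODA}, 2023.
\bibitem{tuv} J.~Thaler, J.~Ullman, and S.~Vadhan. Faster algorithms for privately releasing marginals. \emph{ICALP}, 2012.
\bibitem{ullman} J.~Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. \emph{STOC}, 2013.
\bibitem{zou} Z.~Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
\end{thebibliography}

\end{document}
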